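\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rel}[2]{\operatorname{Rel}(#1,#2)}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{A Short Proof of Stability for Linear Structural Equation Models on Bow-free Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the numerical stability of parameter recovery in linear structural equation models. Sankararaman, Louis and Goyal (2019) proved that on a bow-free path with $n$ vertices the condition number is $O(n^2)$, provided that the covariances near the diagonal are at most one fifth of the diagonal entry. Their proof follows the error from each edge to the next. We give a proof of about a dozen lines in which no error is propagated. We observe that the recovered parameters stay in the unit disc under all \emph{complex} perturbations of relative size up to $1/4$, and then apply the maximum modulus principle. The resulting bound is $8n^2$, and it holds for perturbations of constant size. The same proof allows any constant below $1/3$ in place of $1/5$. Finally, two examples show that the order $n^2$ is attained and that the error can grow along the path when the constant equals $1/3$.
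\end{abstract}

\maketitle

\section{Introduction}

Causal effects often have to be computed from observations, because a controlled experiment is not available. A standard setting for this task is the \emph{linear structural equation model} (LSEM); see \cite{Bollen}. The causal hypothesis is a mixed graph on the vertex set $[n]=\{1,\dots,n\}$ whose directed edges form no cycle, and the observed vector $\mathbf{X}$ satisfies
\[
  \mathbf{X}=\bL^{T}\mathbf{X}+\boldsymbol{\eta}.
\]
The matrix $\bL$ of causal effects is supported on the directed edges. The noise $\boldsymbol{\eta}$ is a centered Gaussian vector, and its covariance matrix $\bO$ is supported on the diagonal and the bi-directed edges. The covariance matrix $\bS$ of $\mathbf{X}$ is therefore tied to the parameters by
\begin{equation}\label{eq:cov}
  \bO=(\bI-\bL)^{T}\,\bS\,(\bI-\bL).
\end{equation}
The parameter recovery problem asks for $\bL$, given the graph and $\bS$. Since $\bS$ is known only approximately, one wants $\bL$ to be insensitive to small errors in it. Sankararaman, Louis and Goyal~\cite{SLG19} proved such a guarantee for a class of models on paths. There the weight of each edge is computed from the weight of the previous edge, so errors could in principle pile up.

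\begin{question}[Informal]
Is there a simple reason why they do not?
\end{question}

We first recall the setting of \cite{SLG19}.

\xhdr{Notation.} Matrices and vectors are set in bold, $n\ge2$, and a matrix entry with an index equal to $0$ is read as $0$. The \emph{relative distance} from $\mathbf{A}$ to $\mathbf{B}$ is
\[
  \Rel{\mathbf{A}}{\mathbf{B}}:=\max_{j,k\,:\,A_{j,k}\neq0}\frac{|A_{j,k}-B_{j,k}|}{|A_{j,k}|}.
\]

\begin{definition}[Relative $\ell_\infty$-condition number]
Let $\mathcal{F}_\gamma$ consist of the real symmetric matrices $\tilde{\bS}\ne\bS$ with $|\tilde\Sigma_{j,k}-\Sigma_{j,k}|\le\gamma|\Sigma_{j,k}|$ for all $j,k$. Writing $\tilde{\bL}$ for the parameter matrix recovered from $\tilde{\bS}$, put
\[
  \kappa(\bL,\bS):=\lim_{\gamma\to0^+}\ \sup_{\tilde{\bS}\in\mathcal{F}_\gamma}\frac{\Rel{\bL}{\tilde{\bL}}}{\Rel{\bS}{\tilde{\bS}}}.
\]
\end{definition}

\begin{definition}[Bow-free paths]
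A \emph{bow-free path} is a mixed graph whose directed edges are $1\to2\to\dots\to n$ and in which no bi-directed edge joins two consecutive vertices. In particular, $\Omega_{i,i+1}=0$ for all $i\in[n-1]$.
\end{definition}

\begin{model}[{\cite[Model 1.4]{SLG19}}]\label{mod}
The graph is a bow-free path, and there are two parameters $0<\alpha\le\frac15$ and $1\le\lambda\le n^2$.
\begin{enumerate}
\item \textbf{Data properties.} We have $\bS\succeq0$, and for every $i\in[n-1]$,
\[
  |\Sigma_{i-1,i}|,\ |\Sigma_{i,i+1}|,\ |\Sigma_{i-1,i+1}|\le\alpha\,\Sigma_{i,i}
  \qquad\text{and}\qquad \frac1\lambda\le|\Lambda_{i,i+1}|\le1 .
\]
\item \textbf{Perturbation properties.} A perturbation of \emph{size} $\gamma>0$ is a matrix $\tilde{\bS}=\bS+\gamma\bE$. Here $\bE$ is real and symmetric, and $|E_{j,k}|\le|\Sigma_{j,k}|$ for all $j,k$, with equality at some nonzero entry of $\bS$. Thus $\Rel{\bS}{\tilde{\bS}}=\gamma$.
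\end{enumerate}
\end{model}

\begin{remark}
In \cite{SLG19} it is also assumed that $\gamma\le n^{-6}$; we only need $\gamma\le\frac14$. As there, it is understood that $\Sigma_{i,i}>0$ for $i\in[n-1]$. Otherwise $X_i=0$ almost surely, so $\bS$ does not determine $\Lambda_{i,i+1}$ and $\kappa$ is undefined.
\end{remark}

\begin{question}[Formal]\label{q:formal}
Under Model~\ref{mod}, can one prove $\kappa(\bL,\bS)=O(\lambda)$ without estimating how the error passes from one edge to the next?
\end{question}

\subsection{Our Contributions}

We answer Question~\ref{q:formal} affirmatively. The main theorem of \cite{SLG19} states that $\kappa(\bL,\bS)\le O(\lambda)\le O(n^2)$ under Model~\ref{mod}. We prove it in the following explicit form.

\begin{theorem}[Stability Result]\label{thm:main}
Under Model~\ref{mod}, every perturbation of size $\gamma\le\frac14$ has a well-defined recovered matrix $\tilde{\bL}$, and $\Rel{\bL}{\tilde{\bL}}\le8\lambda\gamma$. In particular,
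\[
  \kappa(\bL,\bS)\le8\lambda\le8n^2 .
\]
If $\alpha\le\frac15$ is weakened to $\alpha<\frac13$, the same holds with $\frac14$ replaced by $\rho:=\frac{1-3\alpha}{1+3\alpha}$ and $8$ replaced by $2/\rho$.
\end{theorem}

The proof in \cite[Section 2]{SLG19} consists of two inductions. The first bounds the perturbed weights by a quantity that drifts from $1$ to $1+5n\gamma$ along the path. The second puts the true and perturbed weights over a common denominator, estimates the expanded numerator and denominator term by term, and solves for a constant that closes the induction.

Our point is that boundedness already implies stability, once it is proved for complex perturbations. The recovered weights are rational functions of the data, and a rational function that is bounded on a disc cannot vary quickly near the center. This removes the second induction. The first shrinks to the remark that a fraction has modulus at most $1$ if its numerator has modulus at most $\frac13+\frac13$ and its denominator has modulus at least $1-\frac13$. No estimate involves $n$. The only outside fact we use is the maximum modulus principle, and Remark~\ref{rem:real} shows that a few more lines avoid even that.

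We complement Theorem~\ref{thm:main} with two lower bounds, which play no part in its proof.

\begin{theorem}[Tightness Result]\label{thm:tight}
Let $n\ge3$.
\begin{enumerate}
\item For every $\lambda\in[6,n^2]$, some instance of Model~\ref{mod} has $\kappa(\bL,\bS)\ge\lambda/24$.
\item Some bow-free path satisfies the data properties with $\alpha=\frac13$ and $\lambda=3$, and has $\kappa(\bL,\bS)\ge n/2$.
\end{enumerate}
\end{theorem}

Hence the bound $O(n^2)$ has the right order. Moreover, a bound $O(\lambda)$ that is uniform in $n$ holds exactly when $\alpha<\frac13$, which is the range that our proof covers.

\subsection{Related work}

We discuss only the work that bears on the proof. A broader account is in \cite[Section 1.2]{SLG19}.

\xhdr{Identifiability.} Brito and Pearl~\cite{BP02} showed that bow-free models are generically identifiable. The recurrence~\eqref{eq:rec} below is the starting point of \cite{SLG19}, where it is obtained from the half-trek method of Foygel, Draisma and Drton~\cite{FDD12}. Van der Zander et al.~\cite[Lemma 4 and Corollary 2]{ZWBL22} give the same recurrence on trees, together with the bilinear equation behind it.

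\xhdr{Condition numbers.} Schulman and Srivastava~\cite{SS16} introduced condition numbers to causal identification and found badly conditioned semi-Markovian models. Gordon et al.~\cite{GKSS21} proved upper bounds in that setting. The closest work to ours, after \cite{SLG19}, is its sequel~\cite{SLG22}. It extends the stability theorem to bow-free graphs of bounded degree by a matrix version of the induction on the error. We know of no earlier proof of the theorem apart from these two.

\xhdr{Complex-analytic methods.} Both ingredients of our proof are familiar in other areas. Confining a linear fractional recurrence to a disc is the method of value regions for continued fractions; see \cite{LT42,Bea01}. The step from a bound on a disc to a Lipschitz bound at its center is the usual proof of the Schwarz lemma~\cite{Ahl79}. Alimohammadi et al.~\cite{AASV21} and Chen, Liu and Vigoda~\cite{CLV21} use that lemma in a similar way, to bound influences in discrete distributions by means of complex zero-free regions. Our contribution is to see that these ideas apply to parameter recovery.

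\section{Bow-free Paths --- Stability from Boundedness}

This section proves Theorem~\ref{thm:main}. For an $n\times n$ matrix $\mathbf{S}$, possibly complex, define $x_i=x_i(\mathbf{S})$ by
\begin{equation}\label{eq:rec}
  x_0=0,\qquad
  x_i=\frac{S_{i,i+1}-x_{i-1}S_{i-1,i+1}}{S_{i,i}-x_{i-1}S_{i-1,i}}\qquad(i\in[n-1]).
\end{equation}
This is the recovery map: $\Lambda_{i,i+1}=x_i(\bS)$ and $\tilde\Lambda_{i,i+1}=x_i(\tilde{\bS})$, provided that no denominator vanishes. Appendix~\ref{app} recalls the short derivation. We need one lemma.

\begin{lemma}\label{lem:disc}
Let $\mathbf{S}$ be a complex matrix such that, for all $i\in[n-1]$,
\[
  S_{i,i}\ne0\qquad\text{and}\qquad|S_{i-1,i}|,\ |S_{i,i+1}|,\ |S_{i-1,i+1}|\le\tfrac13|S_{i,i}|.
\]
Then no denominator in \eqref{eq:rec} vanishes, and $|x_i(\mathbf{S})|\le1$ for all $i$.
\end{lemma}

\begin{proof}
We have $x_0=0$. If $|x_{i-1}|\le1$, then the numerator of $x_i$ has modulus at most $\frac23|S_{i,i}|$, and its denominator has modulus at least $\frac23|S_{i,i}|>0$.
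\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\tilde{\bS}=\bS+\gamma\bE$ with $\gamma\le\frac14$, and fix $i\in[n-1]$. For complex $z$ with $|z|\le\frac14$, the perturbation properties give
\[
  \tfrac34|\Sigma_{j,k}|\le|\Sigma_{j,k}+zE_{j,k}|\le\tfrac54|\Sigma_{j,k}|\qquad\text{for all }j,k.
\]
Since $\alpha\cdot\frac54\le\frac13\cdot\frac34$, Lemma~\ref{lem:disc} applies to $\bS+z\bE$. So the rational function
\[
  f(z):=x_i(\bS+z\bE)
\]
has no pole in the disc $|z|\le\frac14$, and $|f|\le1$ there. The rational function $(f(z)-f(0))/z$ then has no pole in this disc either, and on the circle $|z|=\frac14$ its modulus is at most $8$. By the maximum modulus principle, the same bound holds throughout the disc. Taking $z=\gamma$,
\[
  |\tilde\Lambda_{i,i+1}-\Lambda_{i,i+1}|=|f(\gamma)-f(0)|\le8\gamma\le8\lambda\gamma\,|\Lambda_{i,i+1}| .
\]
Thus $\Rel{\bL}{\tilde{\bL}}\le8\lambda\Rel{\bS}{\tilde{\bS}}$, and $\kappa(\bL,\bS)\le8\lambda\le8n^2$.

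For $\alpha<\frac13$ the same argument runs on the disc $|z|\le\rho$, because $\alpha(1+\rho)=\frac13(1-\rho)$. \qed

\begin{remark}[A real-variable alternative]\label{rem:real}
One can also finish from Lemma~\ref{lem:disc} with the triangle inequality alone. Let $\alpha\le\frac15$ and $\gamma\le\frac14$. Write $x_i=x_i(\bS)$ and $(a_i,b_i,c_i)=(\Sigma_{i-1,i},\Sigma_{i,i+1},\Sigma_{i-1,i+1})/\Sigma_{i,i}$, and mark the same quantities for $\tilde{\bS}$ with tildes. Each of $a_i,b_i,c_i$ has modulus at most $\frac15$ and moves by at most $\delta:=\frac15\cdot\frac{2\gamma}{1-\gamma}$. Clearing the denominator in \eqref{eq:rec} gives $x_i=b_i-c_ix_{i-1}+a_ix_{i-1}x_i$, so
\begin{align*}
  \tilde x_i-x_i={}&(\tilde b_i-b_i)-(\tilde c_i-c_i)\tilde x_{i-1}+(\tilde a_i-a_i)\tilde x_{i-1}\tilde x_i\\
  &-c_i(\tilde x_{i-1}-x_{i-1})+a_i(\tilde x_{i-1}\tilde x_i-x_{i-1}x_i).
\end{align*}
All $x_i$ and $\tilde x_i$ lie in $[-1,1]$ by Lemma~\ref{lem:disc}. Hence $D:=\max_i|\tilde x_i-x_i|$ satisfies $D\le3\delta+\frac15D+\frac25D$, that is, $D\le3\gamma/(1-\gamma)$. This gives the better constant $\kappa(\bL,\bS)\le3\lambda$.
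\end{remark}

\section{Tightness Examples}

In this section we prove Theorem~\ref{thm:tight}. To specify an instance it is enough to give a matrix $\bS\succ0$ for which no denominator in \eqref{eq:rec} vanishes. Indeed, put $\Lambda_{i,i+1}=x_i(\bS)$ and define $\bO$ by \eqref{eq:cov}. Then $\bO\succ0$, and $\Omega_{i,i+1}=0$ by \eqref{eq:omega}.

\subsection{Dependence on $\lambda$}

Let $\bS$ be symmetric with unit diagonal. Above the diagonal, let its only nonzero entries be
\[
  \Sigma_{1,3}=\tfrac15,\qquad \Sigma_{2,3}=\tfrac1{25}\bigl(1+\tfrac{24}\lambda\bigr),\qquad \Sigma_{i,i+1}=\tfrac15\quad(i\ne2).
\]
As $\lambda\ge6$, we have $\Sigma_{2,3}\le\frac15$. The off-diagonal entries in each row are nonnegative and sum to at most $\frac35$, so $\bS\succ0$. The recurrence gives
\[
  x_1=\frac15,\qquad x_2=\frac{25\Sigma_{2,3}-1}{24}=\frac1\lambda,\qquad
  x_i=\frac{1/5}{1-x_{i-1}\Sigma_{i-1,i}}\in\Bigl[\frac15,\frac14\Bigr]\quad(i\ge3).
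\]
So Model~\ref{mod} holds with $\alpha=\frac15$. Now multiply $\Sigma_{2,3}$ and $\Sigma_{3,2}$ by $1+\gamma$. This is a perturbation of size $\gamma$, and it increases $x_2$ by $25\gamma\Sigma_{2,3}/24\ge\gamma/24$. Hence $\kappa(\bL,\bS)\ge\lambda/24$, which proves part~(1).

\subsection{What happens when $\alpha=1/3$?}

Let
\[
  \bS=\tfrac13\bI+\tfrac23\mathbf{G},\qquad G_{j,k}=\cos\tfrac{(j-k)\pi}{3}.
\]
The matrix $\mathbf{G}$ is the Gram matrix of the plane vectors $(\cos\frac{j\pi}3,\sin\frac{j\pi}3)$, so $\bS\succ0$. The entries of $\bS$ at distance $0$, $1$, $2$ from the diagonal are $1$, $\frac13$, $-\frac13$. Multiply the diagonal by $1-\gamma$, which is a perturbation of size $\gamma$. The recurrence becomes
\begin{equation}\label{eq:critical}
  x_i\,(3-3\gamma-x_{i-1})=1+x_{i-1},\qquad x_0=0 .
\end{equation}
At $\gamma=0$ its solution is $x_i=i/(i+2)\in[\frac13,1]$. So no denominator vanishes, and the data properties hold with $\alpha=\frac13$ and $\lambda=3$. Let $u_i$ be the derivative of $x_i$ with respect to $\gamma$ at $0$. Differentiating \eqref{eq:critical} gives
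\[
  \frac{2(i+2)}{i+1}\,u_i=\frac{2(i+1)}{i+2}\,u_{i-1}+\frac{3i}{i+2},\qquad u_0=0 .
\]
The solution is $u_i=\frac{i(i+1)}{2(i+2)}$, for which both sides equal $i$. Hence $\kappa(\bL,\bS)\ge u_{n-1}/\Lambda_{n-1,n}=n/2$, which proves part~(2). \qed

\appendix
\section{Proof of the Recovery Recurrence}\label{app}

The recurrence~\eqref{eq:rec} is known \cite{FDD12,SLG19}, and we derive it to keep the paper self-contained. Let $\bL$ be supported on the path. Write $x_i=\Lambda_{i,i+1}$, let $\mathbf{e}_1,\dots,\mathbf{e}_n$ be the standard basis, and put $x_0=0$ and $\mathbf{e}_0=\mathbf{0}$. Column $i$ of $\bI-\bL$ is $\mathbf{e}_i-x_{i-1}\mathbf{e}_{i-1}$, so \eqref{eq:cov} gives
\begin{equation}\label{eq:omega}
\begin{split}
  \Omega_{i,i+1}&=(\mathbf{e}_i-x_{i-1}\mathbf{e}_{i-1})^{T}\,\bS\,(\mathbf{e}_{i+1}-x_i\mathbf{e}_i)\\
  &=(\Sigma_{i,i+1}-x_{i-1}\Sigma_{i-1,i+1})-x_i\,(\Sigma_{i,i}-x_{i-1}\Sigma_{i-1,i}).
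\end{split}
\end{equation}
Therefore, when no denominator in \eqref{eq:rec} vanishes, the bow-free conditions $\Omega_{i,i+1}=0$ for $i\in[n-1]$ have the unique solution $x_i=x_i(\bS)$. The same computation applies to $\tilde{\bS}$. \qed

\end{document}
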